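# Approximating Sparsest Cuts by Deleting Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Garg's theorem that Bourgain's cut packing of an $n$-point metric fills every edge to at least a $1/(2\mathcal H(n))$ fraction of its length, where $\mathcal H(n)=1+\frac12+\dots+\frac1n$. The theorem bounds the max-flow min-cut ratio for undirected multicommodity flow by $2\mathcal H(n)$. Our proof deletes the vertices in random order and follows a single potential, which at most one of the remaining vertices can change at each step. Deleting greedily instead gives a deterministic polynomial time algorithm that finds a cut of sparsity at most $2\mathcal H(n)$ times the maximum flow. In this last bound $n$ may be replaced by the number of commodities.

## 1 Introduction

Suppose that several commodities, each with a source, a sink and a demand, share an undirected network with $n$ vertices and capacitated edges. The *concurrent flow* problem [15] asks for the largest $f$ such that $f$ times every demand can be routed simultaneously. The *sparsity* of a cut is its capacity divided by the demand it separates. Every cut limits the flow, so $f$ is at most the least sparsity $\alpha$. With one commodity the two numbers agree, but with many they can differ by a logarithmic factor.

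Linial, London and Rabinovich [11] and Aumann and Rabani [2] proved that $\alpha/f=O(\log k)$ for $k$ commodities, using Bourgain's embedding of a metric by its distances to random sets [3]. Garg [9] recast the embedding as a packing of cuts and determined exactly how poorly it can fill an edge. He deduced that $\alpha\le 2\mathcal H(n)f$, and gave a randomized algorithm with guarantee $4\mathcal H(n)$. His proof finds the worst length function through two perturbation arguments and then evaluates it with binomial identities.

Short proofs are known if one asks only for $O(\log n)$. Those that follow Bourgain, such as [12, 13, 17], sample vertices at the rates $2^{-j}$, match these rates to the sizes of balls around the ends of an edge, and estimate the probability that a sample meets one ball and misses the other. Another family of proofs builds a different embedding from the random partitions of [4, 8].

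In this paper we prove Garg's theorem, for the same packing and with the same constant, from one elementary inequality (Lemma 4.1). The argument needs no sampling rates, ball sizes or hitting estimates, and no search for an extremal metric. Its only probabilistic step is that a given member of an $r$-element set is chosen with probability $1/r$. The same inequality yields a deterministic algorithm with guarantee $2\mathcal H(n)$.

Several ingredients come from earlier work. The packing is that of Bourgain and Garg. Truncating distances at a fraction of the edge length and summing a telescoping series are standard in proofs of Bourgain's theorem. The closest argument we know is that of Chakarov, Mahabadi, Makarychev and Vakilian [5, Theorem 2.7]. They use the truncated gap between the nearest and second nearest sampled objects, and telescope over dyadic rates at the cost of a constant factor. Our potential increases by a gap of this kind, but we telescope along a single sequence of deletions. Analysing a random set by removing a random element is *backwards analysis* [14], and the resulting sum is the one that defines the Shapley value [16]. Greedy deletion with a harmonic bound appears in the work of Chrobak, Kenyon and Young on $k$-medians [7]. Finally, deterministic $O(\log k)$ rounding was already known [11], and semidefinite programming gives asymptotically better approximations to $\alpha$ [1]. What we add is the simpler argument.

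Section 2 fixes notation. Section 3 defines the packing, states the main theorem and derives the max-flow min-cut bound. Section 4 contains the proof, and Section 5 the algorithm.

## 2 Notation and Preliminaries

Let $G=(V,E)$ be the complete graph on $n\ge2$ vertices, with non-negative capacities $\mathbf c(e)$ and demands $\mathbf d(e)$. Missing edges and commodities are given the value zero, and we assume that some demand is positive. For algorithmic statements the data are rational. For $A\subseteq V$, let $\nabla(A)$ be the set of edges that leave $A$. Then
$$\alpha=\min\left\{\frac{\mathbf c(\nabla(A))}{\mathbf d(\nabla(A))}\;:\;\mathbf d(\nabla(A))>0\right\}.$$

A *metric* is a non-negative length function $l$ on $E$ that obeys the triangle inequality. Zero lengths are allowed, and $l(u,u)=0$. Linear programming duality gives (see [11, 15])
$$f=\min_l\ \frac{\sum_e \mathbf c(e)l(e)}{\sum_e \mathbf d(e)l(e)},\tag{1}$$
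where $l$ ranges over the metrics for which the denominator is positive. A minimizer can be computed in polynomial time. This is the only result we quote, and the proof of Theorem 3.1 does not use it.

Given a metric $l$ and a non-empty set $S\subseteq V$, put $l(u,S)=\min_{w\in S}l(u,w)$. The *contribution* of $S$ to the edge $e=(u,v)$ is
$$g_e(S)=|l(u,S)-l(v,S)|.$$
If $w\in S$ is nearest to $v$, then $l(u,S)\le l(u,w)\le l(e)+l(v,S)$. The same holds with $u$ and $v$ exchanged, so
$$g_e(S)\le l(e).\tag{2}$$

## 3 Cut Packings

A non-empty set $S$, called a *seed*, defines the nested sets $B(S,t)=\{w: l(w,S)\le t\}$ for $t\ge0$. These give at most $n-1$ non-empty cuts, the *sweep cuts* of $S$. The edge $e=(u,v)$ leaves $B(S,t)$ for $t$ between $l(u,S)$ and $l(v,S)$, so
$$\int_0^\infty \mathbf 1\big[e\in\nabla(B(S,t))\big]\,dt=g_e(S).\tag{3}$$

Choose a *random seed* by picking a size $r\in\{1,\dots,n\}$ with probability $1/(r\mathcal H(n))$ and then a uniformly random set of that size. Give each proper subset $A$ of $V$ the value $y(A)$ equal to the expected length of the interval $\{t:B(S,t)=A\}$. This is the cut packing of [9]. By (3), the total value of the sets that $e$ leaves is the expected contribution of the seed,
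$$\hat l(e)=\frac1{\mathcal H(n)}\sum_{\emptyset\ne S\subseteq V}\frac{g_e(S)}{|S|\binom n{|S|}}.$$

**Theorem 3.1 (Garg [9]).** *For every metric $l$ on $n$ vertices and every edge $e$,*
$$\frac{l(e)}{2\mathcal H(n)}\le\hat l(e)\le l(e).$$

To pass from the theorem to a sparse cut, let $l$ be a minimizer in (1) and write
$$L=\sum_e\mathbf d(e)l(e)>0,\qquad D(S)=\sum_e\mathbf d(e)g_e(S).$$

**Lemma 3.2.** *If $D(S)\ge L/\rho$ for some $\rho>0$, then some sweep cut of $S$ has positive demand and sparsity at most $\rho f$.*

**Proof:** By (1), (2) and (3),
$$\int_0^\infty\mathbf c(\nabla(B(S,t)))\,dt=\sum_e\mathbf c(e)g_e(S)\le fL\le\rho fD(S)=\rho f\int_0^\infty\mathbf d(\nabla(B(S,t)))\,dt.$$
The last integral is positive. If every sweep cut of positive demand had sparsity greater than $\rho f$, the left side would exceed the right. ∎

For the random seed, Theorem 3.1 gives $\mathbb E\,D(S)=\sum_e\mathbf d(e)\hat l(e)\ge L/(2\mathcal H(n))$. Some seed does at least as well as the average, so Lemma 3.2 yields
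$$\alpha\le2\mathcal H(n)\,f.$$

## 4 Proof of Theorem 3.1

The upper bound follows from (2), since $\hat l(e)$ is an average of contributions. For the lower bound, fix $e=(u,v)$ and define the potential
$$\phi_e(S)=\min\{\,l(u,S),\ l(v,S),\ l(e)/2\,\},\qquad\phi_e(\emptyset)=l(e)/2.$$
We write $S-x$ for $S\setminus\{x\}$.

**Lemma 4.1.** *For every non-empty $S\subseteq V$,*
$$\sum_{x\in S}\big(\phi_e(S-x)-\phi_e(S)\big)\le g_e(S).$$

**Proof:** By symmetry assume that $l(u,S)\le l(v,S)$. If $l(u,S)\ge l(e)/2$, every term is zero. Otherwise $\phi_e(S)=l(u,S)$. Let $z\in S$ be a vertex nearest to $u$. Deleting any other vertex leaves the potential unchanged, so it suffices to show that $\phi_e(S-z)\le l(v,S)$.

This is immediate if $l(v,S)\ge l(e)/2$. If $l(v,S)<l(e)/2$, then a vertex of $S$ nearest to $v$ survives the deletion, because $l(v,z)\ge l(e)-l(u,z)>l(e)/2$. ∎

Now start from $S_n=V$, and obtain $S_{r-1}$ by deleting a uniformly random vertex of $S_r$. Then $S_r$ is a uniformly random $r$-element set. The potential starts at $0$ and ends at $l(e)/2$. By Lemma 4.1, its expected increase given $S_r$ is at most $g_e(S_r)/r$. Hence
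$$\frac{l(e)}2=\sum_{r=1}^n\mathbb E\big[\phi_e(S_{r-1})-\phi_e(S_r)\big]\le\sum_{r=1}^n\frac{\mathbb E\,g_e(S_r)}r=\mathcal H(n)\,\hat l(e).\tag{4}$$
This proves Theorem 3.1. ∎

The exact minimum found in [9, Lemma 4.2] can be read off from the same computation.

**Corollary 4.2.** *We have $\mathcal H(n)\,\hat l(e)\ge(\frac12+\frac1n)\,l(e)$, with equality if every vertex other than $u,v$ is at distance $l(e)/2$ from both.*

**Proof:** For $S=\{u\}$ and $S=\{v\}$, the two sides of Lemma 4.1 are $l(e)/2$ and $l(e)$. The set $S_1$ is one of these with probability $2/n$, so (4) has slack at least $l(e)/n$.

For the stated lengths, Lemma 4.1 is tight on all other sets. Both sides are $l(e)/2$ if the set contains exactly one of $u,v$, and both are zero otherwise. ∎

## 5 A $2\mathcal H(n)$-approximation algorithm for sparsest cut

Lemma 4.1 holds for every set, so the deletions need not be random. Nor need they start from $V$. Let $T$ be any set that contains an endpoint of every edge with positive demand, and let $\tau=|T|$. For instance, $T$ may be $V$, or the set of sources of the $k$ commodities. Put
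$$\Phi(S)=\sum_e\mathbf d(e)\phi_e(S),$$
so that $\Phi(T)=0$ and $\Phi(\emptyset)=L/2$. The algorithm is as follows.

1. Compute a minimizer $l$ in (1), and set $S_\tau=T$.
2. For $r=\tau,\dots,1$, let $S_{r-1}=S_r-x$, where $x\in S_r$ minimizes $\Phi(S_r-x)$.
3. Among the sweep cuts of $S_1,\dots,S_\tau$ that have positive demand, output the sparsest.

**Lemma 5.1.** *Some $r\in\{1,\dots,\tau\}$ satisfies $D(S_r)\ge L/(2\mathcal H(\tau))$.*

**Proof:** Multiply Lemma 4.1 by $\mathbf d(e)$ and sum over the edges. This shows that the $r$ possible deletions from $S_r$ increase $\Phi$ by at most $D(S_r)$ in total. The algorithm takes the smallest increase, so
$$\frac L2=\sum_{r=1}^\tau\big(\Phi(S_{r-1})-\Phi(S_r)\big)\le\sum_{r=1}^\tau\frac{D(S_r)}r\le\mathcal H(\tau)\max_rD(S_r).\qquad∎$$

Apart from solving one linear program, the algorithm evaluates $\Phi$ at most $n^2$ times and inspects at most $n^2$ cuts. Lemmas 5.1 and 3.2, together with $f\le\alpha$, now give the following.

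**Theorem 5.2.** *Given an undirected multicommodity flow instance and a set of $\tau$ vertices that meets every source-sink pair of positive demand, the algorithm above finds, deterministically and in polynomial time, a cut of sparsity at most $2\mathcal H(\tau)f\le2\mathcal H(\tau)\alpha$. In particular, one obtains the guarantee $2\mathcal H(\min\{n,k\})$.*

Taking $T=V$ improves on the randomized $4\mathcal H(n)$ guarantee of [9, Theorem 5.2]. Taking $T$ to be a minimum vertex cover of the demand graph recovers, with an explicit constant, Günlük's theorem [10] that $\alpha/f$ is at most logarithmic in the size of such a cover. Another proof of that theorem appears in [6].
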